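# Distributed Learning with Moving Faults: A Tight Worst-Case Trade-off Between Rounds and Resilience

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Chen, Su and Xu, a server learns from $m$ machines that hold fixed datasets. Up to $q$ machines are Byzantine in each round, and the faulty set may move between rounds. We determine, in the worst case over learning problems, how much this movement costs.

We convert any $T$-round algorithm into an $R$-round algorithm, for any $R\ge T$, without lengthening the machines' messages; the server's broadcasts are unrestricted. Under $q$ moving faults, the new algorithm returns an output that the original could have returned under
$$O\Big(q+\frac{qT}{\log(2R/T)}\Big)$$
static faults. This trade-off is optimal up to a constant factor when $q$ is at least polylogarithmic in $m$ and in the communication budget. The lower bound holds even if the moving faults only make machines silent. In this regime, keeping resilience within a constant factor takes $2^{\Theta(T)}$ rounds in the worst case.

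The hard instances are constructed learning problems with one long i.i.d. sample per machine. For one of them, polylogarithmic communication suffices against static Byzantine faults, while moving silence forces the machines to send nearly as many bits as they store. We also obtain separations for a scalar estimation problem with side information, and for convex optimization on heterogeneous data, where the comparison is with permanent crashes.

## 1 Introduction

Chen, Su and Xu [CSX17] allow their adversary to choose a new set of faulty machines in every round. This suits Federated Learning, where devices are compromised, repaired, disconnected and reconnected during training. Their Byzantine gradient descent pays nothing for this freedom, because it aggregates each round separately.

It is tempting to expect that movement is always cheap. The adversary cannot alter the stored data, so a machine that it releases can correct everything said in its name. With unlimited message length, the server could collect all data in one round and movement would be irrelevant. One might therefore hope for a coding scheme that protects every algorithm against moving faults at modest cost.

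We show that the cost can be exponential, and we give a scheme that attains the optimal trade-off.

### 1.1 Learning Goals

Samples $X$ are drawn independently from an unknown distribution $\mu$ in a known family. Given a loss $f$, the server seeks a parameter with small population risk $F(\theta)=\mathbb E f(X,\theta)$, or an estimate of the minimizer $\theta^*$.

Our conversion makes no assumption on the loss or the data. Our statistical lower bounds use one sample per machine.

### 1.2 System Model

Communication is synchronous. In each round the server broadcasts a message of any length, and every machine returns a message with a fixed number of bits. We compare three adversaries. Each may know all data and all random bits, and none can change the stored data.

- A **static adversary** of size $Q$ controls the messages of one set of at most $Q$ machines throughout.
- A **mobile adversary** of size $q$ controls the messages of at most $q$ machines in each round. This is the adversary of [CSX17].
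- An **outage adversary** of size $q$ is a mobile adversary that only withholds messages. The server sees who is silent.

Our lower bounds use outage adversaries that read neither the messages nor the algorithm's random bits. They therefore also apply with secret randomness and private channels.

Logarithms are in base 2. The letters $c,C$ denote positive universal constants, and
$$\lambda=\log(2R/T).$$

### 1.3 Existing Ways to Handle Moving Faults

**Memoryless aggregation.** Robust gradient methods [CSX17, SX19, ZWP+23] tolerate a small adversarial error in every iteration. This is a property of the problems they solve, and it does not transfer to other algorithms.

**Limiting the movement.** Methods that track each machine's history [AAL18, KHJ21] assume a fixed faulty set. Dorfman, Yehya and Levy [DYL24] allow that set to change in a limited number of rounds.

**The union bound.** Over $T$ rounds, a mobile adversary touches at most $qT$ machines, so it is a static adversary of that size. Repeating each round does not improve this bound, since the adversary can slow down to the same pace. To our knowledge, no better general reduction with short messages was known.

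### 1.4 Contributions

We show that $R$ rounds reduce the union bound from $qT$ to $O(q+qT/\lambda)$. The algorithm runs copies of the original at many paces simultaneously, and no adversary can match all of them.

We prove a matching lower bound against arbitrary algorithms with bounded communication, for $q$ above a polylogarithmic threshold. Thus honest but intermittently available machines can be exponentially more expensive than the same number of permanently malicious ones.

The same argument gives two further separations. The first concerns a scalar estimation problem that satisfies the distributional assumptions of [CSX17]. The second concerns minimizing the average of local convex functions over any half or more of the machines. For Lipschitz functions in polylogarithmic dimension on polylogarithmically many machines, a constant outage rate slows worst-case convergence from polynomial to polylogarithmic in the number of rounds.

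These results do not affect the guarantee of Byzantine gradient descent. They concern losses or accuracies outside that guarantee.

### 1.5 Outline

Section 2 gives the algorithm and summarizes the results. Section 3 proves the upper and lower bounds. Section 4 treats convex problems. Sections 5 and 6 discuss related work and open questions.

## 2 Algorithm and Summary of Results

### 2.1 Multiscale Simulation

Let $\mathcal A$ be a $T$-round algorithm with $b$-bit messages, and fix its random bits. A transcript is a sequence $a=(a_1,\dots,a_T)$, where $a_{t,j}$ is the message received from machine $j$ in round $t$.

The correct message is a function $h_j(a_{<t})$ of the earlier rounds. Machine $j$ can evaluate $h_j$ on any history using its own data. Define
$$\operatorname{Dev}(a)=\{j:\ a_{t,j}\ne h_j(a_{<t})\text{ for some }t\}.$$
A static adversary of size $Q$ can produce any transcript with $|\operatorname{Dev}(a)|\le Q$. Our task is to find a transcript with few deviating machines.

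We use asymptotically good binary codes [Jus72, Spi96]. There are constants $C_0,\delta_0>0$ such that any $k$ bits can be encoded into $C_0k$ bits and recovered, in polynomial time, from a $\delta_0$ fraction of errors.

**Lemma 1.** *In $C_0k$ rounds of $b$-bit messages, the server can collect $kb$ bits from every machine so that, under a mobile adversary of size $q$, at most $q_0=q/\delta_0$ strings are wrong.*

*Proof.* Each machine sends consecutive pieces of its encoded string. Decoding fails only for machines that are faulty in more than a $\delta_0$ fraction of these rounds. There are at most $q/\delta_0$ of them. ∎

The server repeats its request in every round, so machines need no memory beyond their data.

Pad $\mathcal A$ with empty rounds to a power of two $T'<2T$. The following algorithm has a parameter $\Lambda\ge1$ and runs for $H=T'2^{\Lambda-1}$ *steps*.

> **Algorithm 1: Multiscale Simulation**
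>
> *Parameter server:*
>
> 1. For each scale $\ell=0,\dots,\Lambda-1$, divide the steps into consecutive *blocks* of length $2^\ell$. Group these into consecutive *windows* of $T'$ blocks. Each window builds its own transcript of $\mathcal A$ from scratch.
> 2. In each step, broadcast the partial transcripts of the $\Lambda$ current windows. Collect every machine's $\Lambda$ replies in one use of Lemma 1.
> 3. When a block ends, extend its window's transcript by each machine's strict majority reply over that block. Use a default value if there is no majority.
> 4. After all steps, broadcast the $2^\Lambda-1$ complete transcripts. In one use of Lemma 1, collect from each machine $j$ the indicators of $j\in\operatorname{Dev}(a)$ for all of them.
> 5. Return the output of $\mathcal A$ on a transcript with the fewest reported deviations.
>
> *Working machine $j$:* evaluate $h_j$ as requested and send the requested piece of the encoded answer.

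The algorithm does not need to know $q$. Apart from calls to $\mathcal A$, its work is polynomial in $m$, $b$ and the number of rounds.

### 2.2 Summary of Results

**Theorem 1 (Informal).** *Let $T\le R\le T2^T$. With $R$ rounds and unchanged message length, any $T$-round algorithm can be run so that $q$ mobile faults act like*
$$O\big(\min\{m,\ qT/\lambda\}\big)$$
*static faults. If $q$ is at least polylogarithmic in $m$ and in the number of bits each machine may send, there is a statistical learning problem for which this order cannot be improved.*

Theorems 2 and 3 give the precise statements.

**Remark 1.** Polynomially many rounds improve the union bound by only a factor of order $\log T$. For an algorithm with $T=\Theta(\log N)$ rounds, a general conversion that keeps a constant fraction of its resilience needs $N^{\Theta(1)}$ rounds.

**Remark 2.** It suffices for $\mathcal A$ to tolerate the replacement of $Q$ datasets by an adversary that knows the data and the random bits. To see this, suppose a message is inconsistent with every possible dataset, given the transcript so far. The server replaces it by a consistent message. Honest messages are never replaced, so every execution becomes a fault-free execution on poisoned data. This repair need not be computationally efficient.

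## 3 Results and Analysis

We first analyze Algorithm 1. For the lower bound, we construct an outage schedule and then show that a certain task cannot be completed under it.

### 3.1 Guarantee of Multiscale Simulation

**Lemma 2.** *Some window produces a transcript $a$ with $|\operatorname{Dev}(a)|\le2q_0(1+2T'/\Lambda)$.*

*Proof.* Let $E_j$ be the set of steps in which machine $j$ is decoded incorrectly. Lemma 1 gives $\sum_j|E_j|\le q_0H$.

Call a block *$j$-heavy* if at least half of its steps lie in $E_j$. Let $\mathcal J_j$ be the family of maximal $j$-heavy blocks over all scales. Blocks are dyadic, so the members of $\mathcal J_j$ are disjoint and
$$\sum_{J\in\mathcal J_j}|J|\le2|E_j|.\tag{1}$$

Machine $j$ can deviate in a window of scale $\ell$ only if one of that window's blocks is $j$-heavy. The window then meets some $J\in\mathcal J_j$ with $|J|\ge2^\ell$. Windows are also dyadic, so the fraction of scale-$\ell$ windows that meet $J$ is $\max\{|J|,T'2^\ell\}/H$.

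Choose a uniform scale, and then a uniform window of that scale. The contribution of $J$ to the probability that $j$ deviates is at most
$$\frac1\Lambda\sum_{\ell:\,2^\ell\le|J|}\frac{|J|+T'2^\ell}{H}\le\frac{|J|}{H}\Big(1+\frac{2T'}\Lambda\Big).$$
Summing over $J$ and $j$ and using (1) bounds the expected number of deviating machines by $2q_0(1+2T'/\Lambda)$. ∎

**Theorem 2.** *For every $T$-round algorithm $\mathcal A$ with $b$-bit messages and every $R\ge T$, there is an algorithm with at most $R$ rounds and $b$-bit messages with the following property. For all data, all random bits and every mobile adversary of size $q$, it returns the output of $\mathcal A$ on a transcript $a$ satisfying*
$$|\operatorname{Dev}(a)|\le Cq\,(1+T/\lambda).$$

*Proof.* If $R<4C_0T$, run $\mathcal A$ itself and use the union bound.

Otherwise run Algorithm 1 with $\Lambda=\lfloor\frac12\log(R/(C_0T))\rfloor\ge c\lambda$. It uses at most
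$$C_0\Lambda H+C_02^\Lambda\le C_0T4^\Lambda\le R$$
rounds. By Lemma 1, each reported deviation count is within $q_0$ of the true count. The selected transcript therefore has at most $2q_0$ more deviating machines than the transcript of Lemma 2. ∎

### 3.2 An Outage Schedule

We now consider $K$ abstract players, which will later represent machines or groups of machines. For $R\ge T$ and $\varepsilon\in(0,1]$, set
$$\kappa=K\min\Big\{\frac12,\ \frac{\varepsilon T}{768\lambda}\Big\}.\tag{2}$$

**Lemma 3.** *Suppose $\varepsilon K\ge C_1\log^2(2R)$ for a sufficiently large constant $C_1$. There is an $R$-round schedule, with at most $\varepsilon K$ players offline in each round, that has the following property. For any $\lceil T/2\rceil$ disjoint nonempty intervals of rounds, more than $\kappa$ players are offline throughout at least one of the intervals.*

*Proof.* Let $L=\lceil T/2\rceil$ and $\Lambda=\lceil\log(2R/L)\rceil+1\le4\lambda$. For $0\le\ell<\Lambda$, the *runs* of scale $\ell$ are the intervals
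$$(i2^\ell,(i+2)2^\ell],\qquad 0\le i<R/2^\ell.$$
There are at most $2R+\Lambda\le5R$ runs, and each round lies in at most $2\Lambda$ of them.

For each run, draw $w=\lfloor\varepsilon K/(2\Lambda)\rfloor$ players independently and uniformly, and take them offline for that run. This respects the budget. The hypothesis gives $w\ge\varepsilon K/(16\lambda)$ and $w>8\ln(5R)$.

Fix $v=\lceil L/6\rceil$ runs and expose their $vw$ draws in order. While at most $K/2$ players have appeared, each draw is new with probability at least $1/2$. The probability of obtaining at most $\min\{vw/4,K/2\}$ distinct players is therefore at most
$$\mathbb P\{\operatorname{Bin}(vw,1/2)\le vw/4\}\le e^{-vw/8}.$$
Since $(5R)^ve^{-vw/8}<1$, we can fix the draws so that any $v$ runs involve more than $\min\{vw/4,K/2\}\ge\kappa$ players.

Now take $L$ disjoint intervals. At least $L/2$ of them have length at most $2R/L$. Each of these has length in $(2^{\ell-1},2^\ell]$ for some $\ell<\Lambda$, and we assign it to a run of scale $\ell$ that contains it. At most three intervals are assigned to the same run. Hence at least $v$ distinct runs each contain one of the intervals. ∎

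### 3.3 Valid Paths Require Repeated Participation

Let $\Sigma=\{0,1\}^b\cup\{\bot\}$. A *history* is an element of $(\Sigma^K)^t$ with $0\le t<T$, and a *path* is an element of $(\Sigma^K)^T$. Player $k$ holds a table $h_k$ that assigns a value in $\{0,1\}^b$ to every history. A path $a$ is *valid for $k$* if
$$a_{t,k}=h_k(a_{<t})\qquad\text{for all }t\le T.$$
Correcting one player's symbol changes the question that every player must answer at all later stages.

Throughout this subsection, the players' inputs are independent and take finitely many values. Each input contains a table with uniform, $D$-wise independent entries, and may contain other information.

Fix a deterministic $R$-round protocol under the schedule of Lemma 3. In each round, every online player publishes $B\ge1$ bits determined by its input and the earlier rounds. Assume
$$D\ge400KRB,\qquad 2^{b/2}\ge10^4K^4TRB,\tag{3}$$
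and put $p=2^{-b/2}$.

Messages may be arbitrary functions of the tables. To track what they disclose, we add announcements to the protocol.

**Announcements.** After sending its message, and within the same round, an online player $k$ performs *searches*. A search repeats the following test.

> Take the first pair $(u,z)$, in a fixed order, such that the entry $h_k(u)$ is not yet revealed and $h_k(u)=z$ has conditional probability greater than $p$. Announce whether $h_k(u)=z$.

The conditioning is on all earlier rounds and on player $k$'s own publications so far in this round.

A positive answer *reveals* the entry and starts a new search. If no pair qualifies, the player stops for this round. A player that has revealed $D$ entries is *saturated* and makes no further announcements. The procedure terminates, since each negative answer shrinks a finite set of possible inputs.

The *record* consists of all messages and announcements. At any time, the inputs consistent with it form a product set $A_1\times\dots\times A_K$. The inputs are thus conditionally independent given the record. Between rounds, every unrevealed entry of an unsaturated player takes each value with conditional probability at most $p$.

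**Lemma 4.** *The number $n_k$ of entries revealed by player $k$ satisfies $\mathbb E n_k\le4RB$.*

*Proof.* Let $Z=\log(1/\mathbb P(A_k))$. The conditional expected increase of $Z$ from a publication equals the conditional entropy of that publication. For a message, this is at most $B$.

Every test succeeds with conditional probability greater than $p$, so a search makes at most $1/p$ tests in expectation. Its outcome is determined by the number of tests and one further bit. A nonnegative integer variable of mean at most $1/p$ has entropy at most $\log(e(1+1/p))$. Each search therefore has conditional entropy at most $b/2+4$.

There are at most $n_k+R$ searches, and the record determines whether another one starts. At the end of the protocol,
$$\mathbb EZ\le RB+(\mathbb En_k+R)(b/2+4).$$
On the other hand, $A_k$ fixes $n_k\le D$ distinct entries, so $Z\ge bn_k$. Rearranging and using $b\ge16$ gives the claim. ∎

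Call a path $a$ *certified for $k$* if it is valid for $k$ and all $T$ entries $h_k(a_{<t})$ have been revealed. Call the final record *good* if no player is saturated and every path is certified for fewer than $K-\kappa$ players.

**Proposition 1.** *The record is good with probability at least $0.98$. Given a good record, a path that is not certified for $k$ is valid for $k$ with probability at most $p$. Consequently, with probability at least $0.97$, a path computed from the record is valid for fewer than $K-\kappa$ players.*

*Proof.* By Lemma 4, Markov's inequality and (3), some player becomes saturated with probability at most $0.01$.

Say that a *lucky guess* occurs in round $r$ if a player $k$ reveals an entry $h_k(a_{<t})$ in that round and, for some $k'\ne k$ and $s<t$:

- at the start of round $r$, player $k'$ is unsaturated and $h_{k'}(a_{<s})$ is unrevealed;
- $a_{s,k'}=h_{k'}(a_{<s})$.

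Given the record before round $r$, the entries that $k$ reveals in this round depend only on its own input. They are independent of $h_{k'}$. By Lemma 4, the probability of any lucky guess is at most
$$4KRB\cdot KT\cdot p\le0.01.$$

Suppose that there is neither saturation nor a lucky guess. Let a path $a$ be certified for a set $S$ of players. Since $K-\kappa>2$, we may assume $|S|\ge3$.

For $k\in S$, let $r(k,t)$ be the round in which $h_k(a_{<t})$ was revealed. Player $k$ was online in that round. The absence of lucky guesses gives
$$r(k,t)<r(k',t+1)\qquad\text{for distinct }k,k'\in S.$$
For any $k,k''\in S$, choose $k'\in S\setminus\{k,k''\}$. Applying the inequality twice gives $r(k,t)<r(k'',t+2)$. Hence the intervals
$$\Big[\min_{k\in S}r(k,t),\ \max_{k\in S}r(k,t)\Big],\qquad t\text{ odd},$$
are disjoint. There are $\lceil T/2\rceil$ of them, and every member of $S$ is online at some time in each. Lemma 3 gives $|S|<K-\kappa$, so the record is good.

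If a path is not certified for $k$, then it either disagrees with a revealed entry or involves an unrevealed one. This proves the second assertion. The third follows because $Kp\le0.01$. ∎

### 3.4 Main Theorem

In the following statement, $P$ is the number of bits that each machine may send in total.

**Theorem 3.** *Let $m,P\ge2$, $1\le T\le P$, and*
$$C\log m\,\log^2P\le q\le m.\tag{4}$$
*There are a $\{0,1\}$-valued loss and a family of distributions, each with minimum risk zero and samples of $O(m^3TP\log(mP))$ bits, for which the following hold when each machine has one i.i.d. sample.*

*(a) A deterministic $T$-round algorithm with $O(\log(mP))$-bit messages satisfies $F(\hat\theta)\le4Q/m$ with probability at least $0.99$, simultaneously for all $Q$ and all static adversaries of size $Q$.*

*(b) For every algorithm with $R\ge T$ rounds and $B$-bit messages, where $RB\le P$, there are a distribution in the family and an outage adversary of size $q$ such that, with probability at least $0.9$,*
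$$F(\hat\theta)\ge\min\Big\{\frac12,\ \frac{c\,qT}{m\lambda}\Big\}.$$

*Proof.* Set
$$\varepsilon=\frac q{4m},\quad K=\Big\lceil\frac{C_1\log^2(2P)}\varepsilon\Big\rceil,\quad D=400m^2P,\quad b=2\lceil\log(10^4m^5P^2)\rceil.$$
By (4), $m/K$ is at least a large constant times $\log m$.

**The problem.** Encode histories injectively in a field of size $2^{e}$, where $b\le e=O(bKT)$. A polynomial of degree less than $D$ defines a table by evaluation followed by truncation to $b$ bits. Uniform coefficients give uniform, $D$-wise independent entries.

For tables $h_1,\dots,h_K$ of this form, let $\mu_h$ be uniform on the $K$ pairs $(k,h_k)$. We call $k$ the *type* of the sample. Storing the coefficients gives the stated sample length. Parameters are paths, and
$$f\big((k,h_k),a\big)=\mathbf 1\{a\text{ is not valid for }k\}.$$
Following all the tables produces a path of risk zero.

Call the data *balanced* if every type is held by between $m/(2K)$ and $2m/K$ machines. By Chernoff's bound, this has probability at least $0.99$.

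**Part (a).** In round $t$, the server broadcasts $a_{<t}$ and a machine of type $k$ returns $h_k(a_{<t})$. In the first round each machine also declares its type, which it cannot change later. The server sets $a_{t,k}$ to the most common reply among machines that declared type $k$.

Suppose the data are balanced. Honest machines form a strict majority of those declaring type $k$ unless
$$\#\{\text{faulty holders of }k\}+\#\{\text{faulty machines declaring }k\}\ge\frac m{2K}.$$
Summed over $k$, the left side is at most $2Q$. All but $4QK/m$ types therefore have an honest majority in every round, and the final path is valid for these types.

**Part (b).** Draw the tables independently and uniformly from the polynomial family. Condition on balanced types and on all random bits of the algorithm.

Regard the machines of type $k$ as one player, which sends at most $mB$ bits per round. Silence them whenever Lemma 3 takes that player offline. At most $\varepsilon K\cdot2m/K=q/2$ machines are silent in each round. On unbalanced data the adversary does nothing.

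Condition (3) holds with $mB$ in place of $B$. By Proposition 1, the risk exceeds $\kappa/K$ with overall probability at least $0.99\cdot0.97>0.9$. Some fixed choice of tables achieves at least this probability, and (2) gives the bound. ∎

Applying Theorem 2 to part (a) matches part (b). For $T\le R\le T2^T$ and $2b\le B\le P/R$, the best risk that can be guaranteed with probability $0.9$ on this problem is
$$\Theta\Big(\min\Big\{1,\ \frac qm\cdot\frac{T}{\log(2R/T)}\Big\}\Big).$$
This holds both for outages and for mobile Byzantine faults.

**Corollary 1.** *Fix $\alpha\in(0,1/10]$ and let $P$ be large. There is a learning problem with $m=\lceil\log^3P\rceil$ machines, each holding one sample of $P\operatorname{polylog}P$ bits, with the following properties for $q=\lfloor\alpha m\rfloor$.*

- *Against $q$ static Byzantine faults, risk at most $4\alpha$ is attained with probability $0.99$ in $T=O(\alpha^{-1}\log P)$ rounds of $O(\log P)$ bits.*
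- *Against $q$ outages per round, every algorithm with $RB\le P/T$ has risk at least $1/2$ with probability $0.9$ on some instance.*

*Proof.* Apply Theorem 3 with $T=\lceil C\alpha^{-1}\log P\rceil$. Pad any shorter algorithm to $T$ rounds. ∎

Uploading all samples by Lemma 1 and simulating part (a) at the server gives risk $O(\alpha)$. For small $\alpha$, this is optimal in communication up to polylogarithmic factors.

## 4 Application to Convex Problems

### 4.1 Estimating One Number

The loss in Theorem 3 is nonconvex. We next obtain the same trade-off for estimating the mean of a variable $y\in\{-1,1\}$ that comes with side information. The loss is $\frac12(\theta-y)^2$ on $[-1,1]$, so Assumptions 1–4 of [CSX17] hold with absolute constants.

**Theorem 4.** *Under the hypotheses of Theorem 3, let $Q\le m/20$. There is a family of distributions for $y$ and its side information, with samples of $2^{O(mT\log(mP))}$ bits and one sample per machine, such that:*

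*(a) A $(T+1)$-round algorithm with $O(\log(mP))$-bit messages recovers $\theta^*$ exactly, with probability at least $0.99$, against every static adversary of size $Q$.*

*(b) If $R\ge T$, $RB\le P$ and $q\ge CQ\lambda/T$, then every $R$-round algorithm with $B$-bit messages has $|\hat\theta-\theta^*|\ge q/(200m)$ with probability at least $0.4$, for some distribution in the family and some outage adversary of size $q$.*

*Proof.* Keep the parameters and tables of Theorem 3, and set $\delta=q/(200m)$. Call a path *useful* if it is valid for at least $K-4QK/m$ types. Fix distinct nonzero elements $x_1,\dots,x_K$ of $\mathbb F_{2^b}$.

For $s\in\{0,1\}$, generate further tables $g_k$, indexed by paths, independently for each path $a$:

- If $a$ is useful, set $g_k(a)=s+x_kz(a)$ for all $k$, where $z(a)$ is uniform in $\mathbb F_{2^b}$.
- Otherwise, let $g_1(a),\dots,g_K(a)$ be independent and uniform.

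A sample is $(y,k,h_k,g_k)$. Here $k$ is uniform, and $y$ is independent of $k$ with mean $\theta^*=(-1)^s\delta$. The family consists of all distributions that can arise in this way.

**Part (a).** On balanced data, the algorithm of Theorem 3(a) finds a useful path $a$. One more round obtains $g_k(a)$ correctly for at least $4K/5$ types. Distinct lines agree in at most one point, so these values determine $s$.

**Part (b).** Use the schedule of Theorem 3(b). In addition, permanently silence each machine with $y=(-1)^s$, independently with probability $2\delta/(1+\delta)$. Each machine is then permanently silent with probability $\delta$, and otherwise its label is uniform. The law of this information does not depend on $s$.

With probability at least $0.98$, the data are balanced and at most $q/2$ machines are permanently silent. The adversary is then within budget, and in the remaining cases it does nothing. We analyze the attack without this restriction and subtract $0.02$ at the end.

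Condition on the types, the permanently silent set, the remaining labels and the algorithm's random bits. Let $\mathbb P_s$ be the law of the tables above, with $h$ random. Let $\mathbb P_\circ$ instead make all entries of $g$ independent and uniform.

Under $\mathbb P_\circ$ the players are independent. Add the announcements of Section 3.3 using $\mathbb P_\circ$, and write $\pi$ for the record. We show that the law of $(h,\pi)$ under each $\mathbb P_s$ is within $0.03$ of its law under $\mathbb P_\circ$ in total variation.

*Step 1: the record says little about the useful entries.* Work under $\mathbb P_\circ$. Let $Y_k$ be the restriction of $g_k$ to useful paths. Let $\tau_k(h,\pi)$ be the total variation distance between its conditional law given $(h,\pi)$ and the uniform law.

The hypotheses and (2) give $\kappa\ge4QK/m+1$. A useful path is therefore valid for at least $K-\kappa$ players other than $k$. Given a good record and $h_k$, Proposition 1 shows that each path is useful with probability at most $Kp$.

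Under the same conditioning, the set of useful paths is determined by the other players' tables, and so is independent of $g_k$. By Lemma 5 in the appendix and Pinsker's inequality,
$$\mathbb E_\circ\big[\tau_k^2\,\mathbf 1\{\pi\text{ good}\}\big]\le Kp\,I(g_k;\pi\mid h)\le Kp\cdot KRmB.$$
The last inequality holds because $h$ and the original messages determine all announcements. By (3), with $mB$ in place of $B$,
$$\sum_k\mathbb E_\circ\big[\tau_k\,\mathbf 1\{\pi\text{ good}\}\big]\le K^2\sqrt{pRmB}\le0.01.\tag{5}$$

*Step 2: change of measure.* Fix $(h,\pi)$ of positive probability under $\mathbb P_\circ$. Let $\varphi_k$ be the density of the above conditional law of $Y_k$ with respect to the uniform law. Since the record corresponds to a product set,
$$\frac{\mathbb P_s(\pi\mid h)}{\mathbb P_\circ(\pi\mid h)}=\mathbb E_s\Big[\prod_k\varphi_k(Y_k)\,\Big|\,h\Big]\ge1-\sum_k\mathbb E_s\big[(1-\varphi_k(Y_k))_+\mid h\big].$$
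Given $h$, each $Y_k$ is individually uniform under $\mathbb P_s$. The last sum therefore equals $\sum_k\tau_k(h,\pi)$. Proposition 1 and (5) now bound the total variation distance by $0.02+0.01$.

The records for $s=0$ and $s=1$ are thus within distance $0.06$, so any guess of a uniform $s$ is wrong with probability at least $0.47$. An estimate with error less than $\delta$ determines $s$. Subtracting $0.02$ and fixing the worst instance completes the proof. ∎

### 4.2 Convex Optimization with Intermittent Machines

Now let machine $k$ hold an arbitrary convex function $f_k$, and write $F_S=|S|^{-1}\sum_{k\in S}f_k$. Some machines may never answer, so we ask only that the server minimize $F_S$ for **some** set $S$ of at least $m/2$ machines. It may choose $S$ after the execution.

**Theorem 5.** *Fix $\varepsilon\in(0,1/2]$. Let $P$ be sufficiently large and let $m=\lceil C_1\varepsilon^{-1}\log^2(2P)\rceil$. There is a fixed, publicly known schedule with at most $\varepsilon m$ outages per round for which the following holds in dimension $\operatorname{poly}(m)$. For every algorithm with $P$ rounds and $P$-bit messages:*

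*(a) There are convex $1$-Lipschitz functions on a convex set of diameter at most $1$ such that, with probability at least $0.9$,*
$$F_S(\hat\theta)-\min F_S\ge c_\varepsilon(\log P)^{-10}\qquad\text{for all }|S|\ge m/2.$$

*(b) There are smooth functions with $\frac12I\preceq\nabla^2f_k\preceq\frac32I$ and $\|\nabla f_k(0)\|\le1$ such that, with probability at least $0.9$,*
$$\|\hat\theta-\arg\min F_S\|\ge2^{-C_\varepsilon\log P\,\log\log P}\qquad\text{for all }|S|\ge m/2.$$

*Here $c_\varepsilon,C_\varepsilon>0$ depend only on $\varepsilon$.*

*Proof.* Use Section 3.3 with $K=m$, $R=B=P$, fully independent tables, and
$$T=\lceil384\varepsilon^{-1}\log(2P)\rceil,\qquad b=2\lceil\log(10^4m^5P^2)\rceil.$$
For large $P$ we have $T,b\le m\le P$. Condition (3) holds, and $\kappa=m/2$.

For a set $S$, define the path $a^S$ by $a^S_{t,k}=h_k(a^S_{<t})$ for $k\in S$, and $a^S_{t,k}=\bot$ otherwise. This path is valid for every member of $S$. By Proposition 1, it suffices to build $f_k$ from $h_k$ so that an accurate minimizer of $F_S$ reveals $a^S$.

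**Part (a).** List the $L=Tm$ pairs $(t,k)$ lexicographically. A *node* of depth $i$ consists of a set $S'\subseteq[m]$ and symbols for the first $i$ pairs.

Let $v$ be a node of depth less than $L$, and let $(t,k)$ be the next pair. The successor $v^+$ appends $h_k(a_{<t})$ if $k\in S'$, and appends $\bot$ otherwise. In the first case machine $k$ *owns* $v$. In the second case every machine owns it.

Let $\tau=1/(100(L+1))$. Fix unit vectors $e(v)$, one for each node, whose pairwise inner products are at most $\tau$ in absolute value. Random sign vectors provide them in dimension $O(\tau^{-2}(m+Lb))$.

The parameter is $(x,y_0,\dots,y_L)$, where $x\in[0,1]^m$ and $\|y_i\|\le1$. Let $\psi_k$ be the maximum of zero and the following functions:
$$\begin{aligned}
&1-\|x-\mathbf 1_{S'}\|_1-\langle y_0,e(S')\rangle-2\tau &&\text{for }S'\subseteq[m],\\
&\langle y_i,e(v)\rangle-\langle y_{i+1},e(v^+)\rangle-2\tau&&\text{for }v\text{ of depth }i\text{ owned by }k.
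\end{aligned}$$
All of them are affine on the domain. Set
$$f_k=-x_k+\frac1{2m}\sum_jx_j+\psi_k.$$

The linear part of $F_S$ is minimized at $x=\mathbf 1_S$, and it exceeds its minimum by at least $\|x-\mathbf 1_S\|_1/(2m)$. Let $v_0=S$ and $v_{i+1}=v_i^+$. Every $\psi_k$ vanishes at the point $x=\mathbf 1_S$, $y_i=e(v_i)$.

A point with excess value at most $\tau/m$ therefore has $\|x-\mathbf 1_S\|_1\le2\tau$ and $\psi_k\le\tau$ for all $k\in S$. Each $v_i$ with $i<L$ is owned by a member of $S$, so
$$\langle y_L,e(v_L)\rangle\ge1-5\tau-3L\tau\ge0.95.$$
At most one node can satisfy this inequality. It identifies $v_L$, and hence $a^S$.

The Lipschitz constant is $O(\sqrt m)$ and the diameter is $O(m)$. After rescaling both to $1$, the accuracy threshold $\tau/m$ becomes at least $cm^{-5}$. This proves (a).

**Part (b).** Identify table values with vectors in $\{-1,1\}^b$, and $\bot$ with zero. The parameter has blocks $\theta_{t,k}\in\mathbb R^b$. For a small constant $c$, let
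$$\rho=\frac{c}{Tm^2\sqrt b},\qquad r_t=\frac{\rho^{t-1}}{5m^2}.$$

Let $\mathcal Z_t$ be the set of points
$$\tfrac1n(\rho a_1,\dots,\rho^{t-1}a_{t-1},0,\dots,0),$$
where $n\in[m/2,m]$ is an integer and $a_{<t}$ is a history. The signs of a point $z\in\mathcal Z_t$ determine its history $u_t(z)$. Distinct points of $\mathcal Z_t$ are at distance at least $\rho^{t-1}/m^2=5r_t$.

Choose a smooth radial function $\chi$ that equals $1$ on the unit ball, vanishes outside the ball of radius $2$, and has gradient and Hessian of norm at most $C$. Define
$$f_k(\theta)=\frac12\|\theta\|^2-\sum_{t=1}^T\rho^t\sum_{z\in\mathcal Z_t}\langle\theta_{t,k},h_k(u_t(z))\rangle\,\chi\Big(\frac{\theta-z}{r_t}\Big).$$

For each $t$, the summands have disjoint supports, on which $\|\theta_{t,k}\|\le2r_t$. Level $t$ thus contributes a Hessian of norm at most $C\rho^t\sqrt b/r_t\le1/(2T)$. This gives the required curvature bounds. Also $\|\nabla f_k(0)\|\le2\rho\sqrt b\le1$.

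For $|S|=n\ge m/2$, consider the point $\theta^S=(\rho^ta^S_t/n)_{t\le T}$. It lies within $2\rho^t\sqrt b<r_t$ of the point of $\mathcal Z_t$ indexed by $n$ and $a^S_{<t}$. In a neighborhood of $\theta^S$ we therefore have
$$f_k(\theta)=\frac12\|\theta\|^2-\sum_t\rho^t\langle\theta_{t,k},h_k(a^S_{<t})\rangle.$$
Hence $\nabla F_S(\theta^S)=0$, and $\theta^S$ is the minimizer.

Its nonzero coordinates have magnitude at least $\rho^T/m$. Any point at distance less than $\rho^T/(2m)$ reveals $a^S$ by thresholding. Finally,
$$\log(2m/\rho^T)=O(T\log m)\le C_\varepsilon\log P\,\log\log P.\qquad∎$$

**Remark 3.** Permanent crashes of at most $\varepsilon m$ machines are much cheaper, even if they occur at adversarial times. Split the $P$ rounds into $m+1$ phases, and restart a gradient method on the surviving machines in each phase. Some phase has no new crash. The standard rates give error $O(\sqrt{m/P})$ in (a) and $2^{-P/\operatorname{polylog}P}$ in (b). Messages of $P$ bits provide enough precision for both.

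**Remark 4.** The rate in (a) is correct up to the power of the logarithm. Take $T=\lceil\log^2P\rceil$ and $\Lambda=\lfloor\log P/\log T\rfloor$, and use the first $T^\Lambda$ rounds. For every $\ell<\Lambda$, run projected subgradient descent in each window of length $T^{\ell+1}$, with one update per block of length $T^\ell$. An update uses one subgradient from each machine heard during the block, summed and divided by $m$.

Let $u_\ell$ be the average number of machines that are silent throughout a block of length $T^\ell$. Since $\varepsilon m\ge u_0\ge\dots\ge u_\Lambda\ge0$, some scale has $u_\ell-u_{\ell+1}\le\varepsilon m/\Lambda$. Hence in some window, the set $S$ of machines heard at least once has on average at most $\varepsilon m/\Lambda$ members missing per block.

The server can identify this window, and $|S|\ge m/2$. Its averaged iterate has error $O(T^{-1/2}+\Lambda^{-1})=O(\log\log P/\log P)$ for $F_S$.

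## 5 Related Work

Su and Xu [SX19] improve the statistical error of [CSX17] in the same mobile model, and Zhu et al. [ZWP+23] obtain near-optimal rates under bounded gradient covariance. The closest work on moving faults in learning is [DYL24], which gives convergence guarantees for a particular stochastic method. Su, Xiang, Xu and Yang [SXXY23] study the error floor caused by adversarial unavailability. Theorem 5 concerns accuracy below such a floor, with the target set of machines chosen by the server.

Farhadkhani et al. [FGGP24] and Boudou et al. [BLGB25] compare Byzantine faults with data poisoning, in terms of optimization error and algorithmic stability respectively. Theorem 2 and Remark 2 give a comparison for arbitrary algorithms on fixed data.

Moving faults have a long history in agreement and cryptography [SW89, OY91]; see [AAG+26] for recent work on consensus. Our model has a reliable server, so agreement is not the obstacle. Fischer and Parter [FP23] give compilers against mobile edge faults in well-connected networks. Here a faulty machine's data cannot be reached by another route. Braverman et al. [BEGH18] prove a near-logarithmic overhead for interactive coding on a star under random noise.

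Several ingredients are adapted from other settings:

- Averaging over time scales to gain a logarithmic factor appears in adversarial prediction [Dru13, QV19].
- The maximal blocks in Lemma 2 are a Calderón–Zygmund decomposition.
- Chained random functions are a standard way to enforce sequential work [MMV13].
- The announcements in Section 3.3 are a single-entry form of presampling and density restoration [Unr07, GPW17].

We are not aware of an earlier proof of either side of the trade-off in Theorem 1.

## 6 Discussion

Moving faults can be exponentially more expensive than static ones, even when they only cause silence. Under the conditions of Theorem 3, the worst-case exchange rate between the two is of order $T/\log(2R/T)$ until it reaches a constant, and multiscale simulation attains it. Several questions remain.

- Theorem 2 loses a constant factor even for very large $R$. We do not know whether $2^{O(T)}$ rounds can preserve a tolerance close to $m/2$.
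- Our lower bounds need polylogarithmically many faults. The trade-off for constant $q$ is not settled here.
- The statistical instances are constructed for the purpose and have long samples. It is open whether a standard statistical model exhibits a large separation.
- The best power of $\log P$ in Theorem 5(a) is unknown.

## Appendix A. An Entropy Inequality

The following is a standard form of Shearer's inequality [CGFS86]. For a random vector $Z$ with coordinates in $\{0,1\}^b$ and a set $V$ of coordinates, let $\Delta(V)=b|V|-H(Z_V)$. This is the divergence of $Z_V$ from the uniform law.

**Lemma 5.** *Suppose $Z$ has $n$ coordinates, and a random set $U$ independent of $Z$ contains each coordinate with probability at most $\eta$. Then $\mathbb E\Delta(U)\le\eta\,\Delta([n])$.*

*Proof.* Let $d_i=b-H(Z_i\mid Z_{<i})\ge0$, so that $\sum_id_i=\Delta([n])$. Conditioning reduces entropy, so the chain rule gives $\Delta(V)\le\sum_{i\in V}d_i$ for every $V$. Take expectations with $V=U$. ∎
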